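# One Inequality for Staleness and Local Updates: A Short Convergence Proof for PersA-FL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the convergence of asynchronous federated learning with local updates, for smooth non-convex costs and bounded staleness. Toghani, Lee, and Uribe analyzed this method without bounded gradients, and extended their analysis to personalization by Model-Agnostic Meta-Learning (MAML) and Moreau Envelopes (ME). We replace their three proofs with one short argument. It controls staleness and client drift by a single application of the Cauchy–Schwarz inequality and uses no recursion over local steps. We recover their FedAsync and MAML theorems in full, with smaller constants and for a wider range of horizons. A one-dimensional example shows that their ME theorem is false as stated for minibatch subproblems. We prove the stated ME bound for exact local costs, and a corrected bound for minibatches of smooth losses.

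## 1 Introduction

In Federated Learning (FL), clients train a common model by running several stochastic gradient steps on private data and reporting the resulting change to a server [2]. Asynchronous methods apply these reports without waiting for slow clients [3, 4]. When the clients' distributions differ, the common model may also be trained for later adaptation to each client, using the MAML cost [5] or the ME cost [6].

The PersA-FL algorithm of Toghani, Lee, and Uribe [1] combines asynchrony with personalization. Their central result is the rate $\mathcal O(1/\sqrt T)+\mathcal O(Q\tau^2/T)$ for $T$ server updates, $Q$ local steps, and maximum delay $\tau$, with no bound on the gradient norm. The difficulty is that a client's gradients are not evaluated at the current server model. The downloaded model is old (*staleness*), and the client has since moved away from it (*drift*).

The proofs in [1, 7] estimate these effects separately. They solve a recursion for the drift and insert its solution into the staleness bound. This produces gradients at twice-delayed iterates, which must then be converted into current gradients. Separate estimates for the two effects also appear in the analyses of related algorithms in [8, 9] and, recently, in [10, 11]. Some of those works pursue further goals, such as linear speedup and quantization, which we do not address.

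We observe that the separation is unnecessary. The difference between any local iterate and the server model is a signed sum of at most $(\tau+1)Q$ stochastic steps, all of which the server applies. Its average size is therefore controlled by the average size of these steps, and the descent inequality already contains that quantity.

The closest earlier argument is that of Lian et al. [12] for asynchronous SGD with homogeneous data and no local updates. From it we take the idea of keeping the extra square in the polarization identity and using it to absorb errors after summing over time. Zhou and Cong [14] use a similar device for synchronous local steps. Writing a perturbed iterate in terms of missing updates is standard [12, 13], and so is our treatment of bias [15]. What we add is to apply these ideas once, to the array of all local stochastic gradients. Our contributions are as follows.

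- We prove one bound for asynchronous local updates with a possibly biased gradient estimator (Proposition 1). The entire proof is Appendix A. It has no drift recursion, nested delays, or virtual iterates, and it needs no cancellation of noise between different steps.
- The FedAsync and MAML theorems of [1] follow at full strength (Theorems 1 and 2). We prove all the properties of the personalized costs that we use.
- For ME, we derive the smoothness, diversity, variance, and bias bounds from one strong convexity inequality. We disprove the minibatch statement of [1] (Proposition 2) and prove a corrected one (Theorem 3).

**Table 1.** Guarantees under the stepsizes of [1]. The delay coefficient multiplies the same variance factor in each pair of rows. The last row uses Assumption 7.

| Algorithm | Reference | Minimum $T$ | Delay coefficient | Residual error |
|---|---|---|---|---|
| FedAsync | [1] | $160L(Q+7)(\tau+1)^3$ | $80L(1+Q)(\tau^2+1)/T$ | $0$ |
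| | This work | $16L(\tau+1)^2$ | $4L(\tau+1)^2/T$ | $0$ |
| MAML | [1] | $64L_b$ | $20QL_b(\tau^2+1)/T$ | $4Q\mu_b^2$ |
| | This work | $4L_b$ | $4L_b(\tau+1)^2/T$ | $2\mu_b^2$ |
| ME | [1], false as stated | $288L_c(Q+7)(\tau+1)^2$ | $144L_c(1+Q)(\tau^2+1)/T$ | $4Q\lambda^2\nu^2/(\lambda-L)^2$ |
| | This work | $16L_c(\tau+1)^2$ | $6L_c(\tau+1)^2/T$ | $2(\lambda\nu+L\sigma_a)^2/(\lambda-L)^2$ |

Sections 2 and 3 recall the problems and the algorithm. Section 4 states the assumptions and results, and Section 5 concludes. The proofs are in Appendices A–C.

## 2 Problem Setup & Background

### 2.1 Federated Learning Problem Setup

Client $i\in[n]$ has a data distribution $p_i$ and a loss $\ell_i$. The local and global costs on $\mathbb R^d$ are
$$f_i(w)=\mathbb E_{\xi\sim p_i}\,\ell_i(w,\xi),\qquad f=\frac1n\sum_{i=1}^n f_i .$$
For a batch $\mathcal D$ of at least $b$ independent samples from $p_i$, let $\tilde f_i(w,\mathcal D)$ be the average loss on $\mathcal D$. As in [1], its gradient, and its Hessian when used, are unbiased for those of $f_i$.

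### 2.2 Personalized Federated Learning

For $\alpha\ge0$ and $\lambda>0$, the MAML and ME costs are
$$F_i^{(b)}(w)=f_i\big(w-\alpha\nabla f_i(w)\big),\qquad F_i^{(c)}(w)=\min_{\theta}\Big[f_i(\theta)+\frac\lambda2\|\theta-w\|^2\Big].$$
Their averages over the clients are $F^{(b)}$ and $F^{(c)}$. We write $F_i$ and $F=\frac1n\sum_iF_i$ for a generic family of costs.

## 3 Algorithm: FedAsync & PersA-FL

We use server stepsize $\beta=1$, as do all three theorems of [1], and a fixed initial model $w^0$. At server step $t$, an update arrives from client $i_t$, which downloaded the model at step $\Omega(t)\le t$. We index local iterates by the step at which they reach the server:
$$x_{t,0}=w^{\Omega(t)},\qquad x_{t,q+1}=x_{t,q}-\eta g_{t,q},\qquad w^{t+1}=w^t-\eta\sum_{q=0}^{Q-1}g_{t,q}. \tag{1}$$
Here $g_{t,q}=\tilde\nabla F_{i_t}(x_{t,q})$, and the estimator $\tilde\nabla F_i(w)$ is one of the following.

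- **Option A (FedAsync):** $\nabla\tilde f_i(w,\mathcal D)$.
- **Option B (MAML):** $\big[I-\alpha\nabla^2\tilde f_i(w,\mathcal D'')\big]\nabla\tilde f_i\big(w-\alpha\nabla\tilde f_i(w,\mathcal D'),\mathcal D\big)$, with three independent batches.
- **Option C (ME):** $\lambda(w-\tilde\theta)$, where $\tilde\theta$ satisfies
$$\big\|\nabla\tilde f_i(\tilde\theta,\mathcal D)+\lambda(\tilde\theta-w)\big\|\le\nu. \tag{2}$$

We measure stationarity by
$$\mathcal G_T(F)=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w^t)\|^2 .$$

## 4 Convergence Results

Assumptions 1–6 are those of [1]. All bounds in them hold for every client and every $w$.

**Assumption 1 (Bounded Staleness).** For an integer $\tau\ge0$ and all $t$, we have $t-\Omega(t)\le\tau$. Given $w^t$, the index $i_t$ is uniform on $[n]$. Given $(w^t,i_t,x_{t,q})$, the samples and any other randomness used to compute $g_{t,q}$ are fresh.

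The delays may be random and may depend on the client.

**Remark 1.** The conditioning in Assumption 1 is implicit in [1], whose proof averages over $i_t$ and the batches with $w^t$ held fixed. Uniform marginals alone would not suffice. If $i_0=i_1=\cdots$ were one uniformly chosen client, the algorithm would only ever see that client's cost.

**Assumption 2 (Smoothness).** Each $f_i$ is bounded below and $L$-smooth, meaning that $\nabla f_i$ is $L$-Lipschitz.

Thus $f^\star=\min_i\inf_w f_i(w)$ is a lower bound for $f$, $F^{(b)}$, and $F^{(c)}$.

**Assumption 3 (Bounded Variance).** $\mathbb E\|\nabla\ell_i(w,\xi)-\nabla f_i(w)\|^2\le\sigma_g^2$.

A batch gradient therefore has variance at most $\sigma_a^2=\sigma_g^2/b$.

**Assumption 4 (Bounded Population Diversity).** $\frac1n\sum_i\|\nabla f_i(w)-\nabla f(w)\|^2\le\gamma_g^2$.

The three options enter the analysis through four numbers. We say that a family of costs and estimators has *parameters* $(M,\mu,\sigma,\gamma)$ if each $F_i$ is $M$-smooth and, for all $i$ and $w$,
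$$\begin{gathered}
\|\mathbb E\tilde\nabla F_i(w)-\nabla F_i(w)\|\le\mu,\qquad \mathbb E\|\tilde\nabla F_i(w)-\nabla F_i(w)\|^2\le\sigma^2,\\
\frac1n\sum_{i=1}^n\|\nabla F_i(w)-\nabla F(w)\|^2\le\gamma^2 .
\end{gathered}$$

**Proposition 1 (Common Bound).** *Let Assumption 1 hold. Run (1) with parameters $(M,\mu,\sigma,\gamma)$ and stepsize $\eta=1/(Q\sqrt{MT})$, and suppose $F\ge f^\star$. Then*
$$\mathcal G_T(F)\le\frac{2\sqrt M\,\big(F(w^0)-f^\star+\sigma^2+\gamma^2\big)}{\sqrt T}+\frac{4M(\tau+1)^2S}{T}+2\mu^2 \tag{3}$$
*in each of the following cases:*

*(i) $T\ge16M(\tau+1)^2$ and $S=\sigma^2+\gamma^2$;*

*(ii) $T\ge4M$, $\|\nabla F_i\|\le B$ everywhere for all $i$, and $S=\sigma^2+B^2$.*

### 4.1 Asynchronous Federated Learning (Option A)

Option A has parameters $(L,0,\sigma_a,\gamma_g)$. Case (i) therefore contains the main theorem of [1], which we state with its original constants.

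**Theorem 1 (FedAsync).** *Under Assumptions 1–4, Option A with $\eta=1/(Q\sqrt{LT})$ and $T\ge160L(Q+7)(\tau+1)^3$ satisfies*
$$\mathcal G_T(f)\le\frac{4\sqrt L\,(f(w^0)-f^\star)}{\sqrt T}+\frac{8\sqrt L\,(\sigma_a^2+\gamma_g^2)}{\sqrt T}+\frac{80L(1+Q)(\tau^2+1)(\sigma_a^2+\gamma_g^2)}{T}.$$

Appendix A proves Proposition 1 and Theorem 1. The bound (3) is stronger than the theorem: it does not depend on $Q$, and its minimum horizon is quadratic rather than cubic in the delay.

### 4.2 Personalized Asynchronous Federated Learning: MAML Setup (Option B)

The next two assumptions are used only for this option.

**Assumption 5 (Second-Order Properties).** Each $\nabla^2f_i$ is $\rho$-Lipschitz, and
$$\mathbb E\|\nabla^2\ell_i(w,\xi)-\nabla^2f_i(w)\|^2\le\sigma_h^2,\qquad\frac1n\sum_i\|\nabla^2f_i(w)-\nabla^2f(w)\|^2\le\gamma_h^2 .$$

**Assumption 6 (Bounded Gradient).** $\|\nabla f_i(w)\|\le G$.

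With $k=1+\alpha L$ and $s^2=(1+\alpha^2L^2)\sigma_a^2$, the constants of [1] are
$$\begin{gathered}
L_b=k^2L+\alpha\rho G,\qquad G_b=kG,\qquad \mu_b=k\alpha L\sigma_a,\\
\sigma_b^2=3k^2s^2+\frac{3\alpha^2\sigma_h^2(G^2+s^2)}{b},\qquad \gamma_b^2=12k^2(1+\alpha^2L^2)\gamma_g^2+12\alpha^2G^2\gamma_h^2 .
\end{gathered}$$
The following estimates go back to Fallah et al. [5].

**Lemma 1 (Parameters: MAML).** *Under Assumptions 2–6, Option B has parameters $(L_b,\mu_b,\sigma_b,\gamma_b)$, and $\|\nabla F_i^{(b)}\|\le G_b$.*

**Theorem 2 (PersA-FL-MAML).** *Under Assumptions 1–6, Option B with $\eta=1/(Q\sqrt{L_bT})$ and $T\ge64L_b$ satisfies*
$$\mathcal G_T(F^{(b)})\le\frac{4\sqrt{L_b}\,(F^{(b)}(w^0)-f^\star)}{\sqrt T}+\frac{8\sqrt{L_b}\,(\sigma_b^2+\gamma_b^2)}{\sqrt T}+\frac{20QL_b(G_b^2+\sigma_b^2)(\tau^2+1)}{T}+4Q\mu_b^2 .$$

This is the MAML theorem of [1]. Both statements are proved in Appendix B.

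### 4.3 Personalized Asynchronous Federated Learning: Moreau Envelope Setup (Option C)

Let $\lambda\ge7L$ and $1<\kappa\le\lambda/L$, and put
$$r=\frac{\lambda}{\lambda-L},\qquad L_c=\frac{\lambda}{\kappa-1},\qquad\sigma_c^2=2r^2(\sigma_a^2+\nu^2),\qquad\gamma_c^2=\frac{16\lambda^2\gamma_g^2}{\lambda^2-48L^2}.$$
The ME theorem of [1] asserts that, under Assumptions 1–4, with $\eta=1/(Q\sqrt{L_cT})$ and $T\ge288L_c(Q+7)(\tau+1)^2$,
$$\begin{aligned}
\mathcal G_T(F^{(c)})\le{}&\frac{4\sqrt{L_c}\,(F^{(c)}(w^0)-f^\star)}{\sqrt T}+\frac{8\sqrt{L_c}\,(\sigma_c^2+\gamma_c^2)}{\sqrt T}\\
&+\frac{144L_c(1+Q)(\tau^2+1)(\sigma_c^2+\gamma_g^2)}{T}+4Qr^2\nu^2 .
\end{aligned}\tag{4}$$
We have corrected a misprinted $w^t$ to $w^0$ in the first term.

This assertion rests on the claim that the estimator has bias at most $r\nu$. The proof of that claim replaces $\mathbb E\nabla\tilde f_i(\tilde\theta,\mathcal D)$ by $\mathbb E\nabla f_i(\tilde\theta)$, which is invalid because $\tilde\theta$ depends on $\mathcal D$. We therefore distinguish two settings. With *exact local costs*, the test (2) uses $f_i$ in place of $\tilde f_i(\cdot,\mathcal D)$. With minibatches, we add the following assumption.

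**Assumption 7 (Smooth Losses).** Each $\ell_i(\cdot,\xi)$ is $L$-smooth.

It makes the sampled subproblem strongly convex. Strong convexity of that subproblem is also supposed by Dinh et al. [6], from whom [1] takes the variance bound $\sigma_c^2$.

**Lemma 2 (Parameters: ME).** *Under Assumptions 2–4, Option C has parameters $(L_c,\mu,\sigma_c,r\gamma_g)$, where*

*(a) $\mu=r\nu$ with exact local costs;*

*(b) $\mu=r\nu+L\sigma_a/(\lambda-L)$ with minibatches, under Assumption 7.*

**Theorem 3 (PersA-FL-ME).** *Let Assumptions 1–4 hold, with $\lambda$, $\eta$, and $T$ as in (4).*

*(a) With exact local costs, (4) holds.*

*(b) With minibatches and Assumption 7, (4) holds after adding $\dfrac{4L^2\sigma_g^2}{b(\lambda-L)^2}$ to its right-hand side.*

The added term vanishes as $b\to\infty$ or $\lambda\to\infty$, but it cannot be dropped.

**Proposition 2 (Counterexample).** *There is an instance satisfying Assumptions 1–4 and 7, with $\lambda=7L$ and $\nu=0$, for which Option C gives $\mathcal G_T(F^{(c)})\ge(14/115)^2$ for all sufficiently large $T$. Hence (4) is false for minibatches.*

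The mechanism behind this example is known: a stochastic proximal step is a gradient step on the envelope of the *sampled* loss (see, e.g., [16, Section 6]). Taking envelopes does not commute with averaging. The proofs for this subsection are in Appendix C.

## 5 Conclusion

For the guarantees of [1], staleness and client drift can be treated as one error, generated by at most $(\tau+1)Q$ stochastic steps. This gives a short common proof of the FedAsync and MAML theorems, with better dependence on $Q$ and $\tau$. The same proof covers Moreau Envelopes once the bias of the sampled proximal step is included.

## Appendix A. Asynchronous Federated Learning

**Proof of Proposition 1.** For arrays of random vectors indexed by $0\le t<T$ and $0\le q<Q$, define
$$\langle u,v\rangle_*=\frac1{TQ}\sum_{t,q}\mathbb E\langle u_{t,q},v_{t,q}\rangle,\qquad\|u\|_*^2=\langle u,u\rangle_* .$$
All arrays below have finite norm, by induction in (1), because $\mathbb E\|\tilde\nabla F_i(w)\|^2$ grows at most quadratically in $w$. Put
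$$a_{t,q}=\nabla F(w^t),\qquad\Delta=F(w^0)-f^\star,\qquad\delta=\sqrt{M/T}=M\eta Q=\frac1{\eta QT}.$$
Our goal is to bound $\|a\|_*^2=\mathcal G_T(F)$.

*Descent.* By smoothness and Cauchy–Schwarz,
$$F(w^{t+1})\le F(w^t)-\eta\sum_q\langle a_{t,q},g_{t,q}\rangle+\frac{M\eta^2Q}{2}\sum_q\|g_{t,q}\|^2 .$$
Taking expectations, summing over $t$, and multiplying by $2\delta$ gives
$$2\langle a,g\rangle_*\le2\delta\Delta+\delta\|g\|_*^2. \tag{5}$$

*Distance to the server.* By (1),
$$d_{t,q}:=x_{t,q}-w^t=\eta\sum_{t'=\Omega(t)}^{t-1}\ \sum_{j<Q}g_{t',j}-\eta\sum_{j<q}g_{t,j}.$$
This sum has at most $(\tau+1)Q$ terms, so
$$\|d_{t,q}\|^2\le\eta^2(\tau+1)Q\sum_{t'=\max(0,t-\tau)}^{t}\ \sum_{j<Q}\|g_{t',j}\|^2 .$$
Each pair $(t',j)$ occurs on the right for at most $(\tau+1)Q$ pairs $(t,q)$. Hence
$$M\|d\|_*\le M\eta Q(\tau+1)\|g\|_*=\delta(\tau+1)\|g\|_*. \tag{6}$$

*Noise.* Let $\bar g_{t,q}=\mathbb E[g_{t,q}\mid w^t,i_t,x_{t,q}]$, and write $g=m+z$, where
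$$z_{t,q}=\big[g_{t,q}-\bar g_{t,q}\big]+\big[\nabla F_{i_t}(w^t)-\nabla F(w^t)\big].$$
Given $(w^t,i_t,x_{t,q})$, the first bracket is centered with mean square at most $\sigma^2$, and the second is fixed. Given $w^t$, the second is centered with mean square at most $\gamma^2$. Therefore
$$\langle a,z\rangle_*=0,\qquad\|z\|_*^2\le\sigma^2+\gamma^2. \tag{7}$$
Moreover, $m_{t,q}-a_{t,q}=\bar g_{t,q}-\nabla F_{i_t}(w^t)$ has norm at most $\mu+M\|d_{t,q}\|$, by the bias bound and smoothness.

*Conclusion.* Since $\langle a,m\rangle_*=\langle a,g\rangle_*$, the polarization identity, (5), and (6) give
$$\begin{aligned}
\|a\|_*^2+\|m\|_*^2&=2\langle a,g\rangle_*+\|m-a\|_*^2\\
&\le2\delta\Delta+2\mu^2+\delta\|g\|_*^2+2\delta^2(\tau+1)^2\|g\|_*^2 .
\end{aligned}\tag{8}$$
By (7), we have $\|g\|_*^2\le2\|m\|_*^2+2(\sigma^2+\gamma^2)$.

In case (i), insert this bound in the last two terms of (8). The coefficient of $\|m\|_*^2$ on the right is then $2\delta+4\delta^2(\tau+1)^2\le\frac12+\frac14$.

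In case (ii), insert it in the term $\delta\|g\|_*^2$, and use $\|g\|_*^2\le2(\sigma^2+B^2)$ in the last term. The coefficient is then $2\delta\le1$.

In both cases the term $\|m\|_*^2$ on the left absorbs the one on the right, leaving
$$\|a\|_*^2\le2\delta(\Delta+\sigma^2+\gamma^2)+4\delta^2(\tau+1)^2S+2\mu^2 .$$
This is (3). ∎

**Proof of Theorem 1.** Apply case (i) with parameters $(L,0,\sigma_a,\gamma_g)$, and use $(\tau+1)^2\le2(\tau^2+1)$. ∎

## Appendix B. Personalized Asynchronous Federated Learning: MAML

Here and in Appendix C, we use the fact that the mean minimizes the average squared distance. That is, for every vector $u$,
$$\frac1n\sum_i\|\nabla F_i(w)-\nabla F(w)\|^2\le\frac1n\sum_i\|\nabla F_i(w)-u\|^2. \tag{9}$$

**Proof of Lemma 1.** Put $H_i=I-\alpha\nabla^2f_i(w)$, $y_i=w-\alpha\nabla f_i(w)$, and $v_i=\nabla f_i(y_i)$, so that $\nabla F_i^{(b)}(w)=H_iv_i$.

*Smoothness and gradient bound.* As functions of $w$, the matrix $H_i$ is bounded by $k$ and is $\alpha\rho$-Lipschitz, while $v_i$ is bounded by $G$ and is $kL$-Lipschitz. Their product is thus bounded by $G_b$ and is $L_b$-Lipschitz.

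*Bias and variance.* Write the estimator as $(H_i+N)(v_i+e)$, where $N$ and $e$ are the errors in its two factors. Let $\tilde y=w-\alpha\nabla\tilde f_i(w,\mathcal D')$, so that $\mathbb E\|\tilde y-y_i\|^2\le\alpha^2\sigma_a^2$. Given $\mathcal D'$, the error $e$ has mean $\nabla f_i(\tilde y)-\nabla f_i(y_i)$ and variance at most $\sigma_a^2$. Hence
$$\|\mathbb Ee\|\le\alpha L\sigma_a,\qquad\mathbb E\|e\|^2\le s^2 .$$
The matrix $N$ is centered and independent of $e$. For fixed $u$, the vector $Nu$ is an average of at least $b$ independent centered vectors, so $\mathbb E\|Nu\|^2\le\alpha^2\sigma_h^2\|u\|^2/b$.

The total error is $H_ie+Nv_i+Ne$. Its mean $H_i\mathbb Ee$ has norm at most $\mu_b$. Its mean square is at most $3k^2s^2+3\alpha^2\sigma_h^2(G^2+s^2)/b=\sigma_b^2$.

*Diversity.* Let $H=I-\alpha\nabla^2f(w)$, $y=w-\alpha\nabla f(w)$, and $u=H\nabla f(y)$. Then
$$H_iv_i-u=H_i\big[\nabla f_i(y_i)-\nabla f_i(y)\big]+H_i\big[\nabla f_i(y)-\nabla f(y)\big]+(H_i-H)\nabla f(y).$$
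Averaged over $i$, the squared norms of the three terms are at most $k^2\alpha^2L^2\gamma_g^2$, $k^2\gamma_g^2$, and $\alpha^2G^2\gamma_h^2$. Three times their sum is $\gamma_b^2/4$, and (9) finishes the proof. ∎

**Proof of Theorem 2.** Apply case (ii) of Proposition 1 with Lemma 1 and $B=G_b$, and use $(\tau+1)^2\le2(\tau^2+1)$. ∎

## Appendix C. Personalized Asynchronous Federated Learning: ME

**Proof of Lemma 2.** Fix $w$. For any $L$-smooth $\varphi$, the function $\varphi(\theta)+\frac\lambda2\|\theta-w\|^2$ is $(\lambda-L)$-strongly convex. Its gradient $R_\varphi(\theta)=\nabla\varphi(\theta)+\lambda(\theta-w)$ therefore has a unique zero $P_\varphi(w)$, and
$$\lambda\|\theta-\theta'\|\le r\,\|R_\varphi(\theta)-R_\varphi(\theta')\|\qquad\text{for all }\theta,\theta'. \tag{10}$$
Write $\hat\theta=P_{f_i}(w)$.

*Smoothness.* For any $v$, we have $R_{f_i}(P_{f_i}(v))=\lambda(v-w)$. So (10) shows that $P_{f_i}$ is $r$-Lipschitz. Using $\hat\theta$ as a candidate in the minimum defining $F_i^{(c)}(v)$ gives
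$$F_i^{(c)}(v)-F_i^{(c)}(w)\le\lambda\langle w-\hat\theta,v-w\rangle+\frac\lambda2\|v-w\|^2 .$$
Exchanging $v$ and $w$, and using that $P_{f_i}$ is Lipschitz, gives the reverse inequality up to $\mathcal O(\|v-w\|^2)$. Thus
$$\nabla F_i^{(c)}(w)=\lambda(w-\hat\theta)=\nabla f_i(P_{f_i}(w)).$$
This gradient is Lipschitz with constant $rL=\lambda/(\lambda/L-1)\le L_c$.

*Diversity.* Let $\bar\theta=P_f(w)$. Then $R_{f_i}(\bar\theta)=\nabla f_i(\bar\theta)-\nabla f(\bar\theta)$, so (10) gives
$$\|\nabla F_i^{(c)}(w)-\lambda(w-\bar\theta)\|=\lambda\|\bar\theta-\hat\theta\|\le r\,\|\nabla f_i(\bar\theta)-\nabla f(\bar\theta)\| .$$
By (9) and Assumption 4, we may take $\gamma=r\gamma_g$.

*Bias and variance.* The estimator's error is $e=\lambda(\hat\theta-\tilde\theta)$. In case (a), inequality (10) with $\varphi=f_i$ gives $\|e\|\le r\nu$, which proves both bounds.

In case (b), take $\varphi=\tilde f_i(\cdot,\mathcal D)$. Since $\hat\theta$ does not depend on $\mathcal D$, the vector
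$$\zeta=R_\varphi(\hat\theta)=\nabla\varphi(\hat\theta)-\nabla f_i(\hat\theta)$$
is centered, with $\mathbb E\|\zeta\|^2\le\sigma_a^2$. By (2) and (10), $\|e\|\le r(\nu+\|\zeta\|)$. Hence $\mathbb E\|e\|^2\le\sigma_c^2$, as in [6]. For the bias, write
$$e=\zeta+\big[\nabla\varphi(\tilde\theta)-\nabla\varphi(\hat\theta)\big]-R_\varphi(\tilde\theta).$$
It follows that
$$\|\mathbb Ee\|\le\frac L\lambda\,\mathbb E\|e\|+\nu\le\frac{L(\nu+\sigma_a)}{\lambda-L}+\nu=r\nu+\frac{L\sigma_a}{\lambda-L}.\qquad∎$$

**Proof of Theorem 3.** Apply case (i) of Proposition 1 with Lemma 2. Since $r\le7/6$, we have $r^2\gamma_g^2\le\frac32\gamma_g^2\le\gamma_c^2$. So the terms of (3) that depend on $T$ are bounded by those of (4). The remaining term $2\mu^2$ equals $2r^2\nu^2$ in case (a). In case (b), it is at most $4r^2\nu^2+4L^2\sigma_a^2/(\lambda-L)^2$. ∎

**Proof of Proposition 2.** Work in dimension one, with $n=Q=b=1$ and $\tau=\nu=0$. Let $\pi$ be the projection onto $J=[-3,1]$, let $\xi$ be uniform on $\{-1,1\}$, and set
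$$\ell(\theta,\xi)=\theta^2+\xi\int_0^\theta\big(\pi(u)-3\big)\,du .$$
Then $f(\theta)=\theta^2$, and Assumptions 1–4 and 7 hold with $L=3$, $\sigma_g=6$, and $\gamma_g=0$. Take $\lambda=21$, so that $\nabla F^{(c)}(w)=42w/23$.

On $J$, we have $\ell'(\theta,1)=3\theta-3$ and $\ell'(\theta,-1)=\theta+3$. For $w\in J$, the unique solution of (2) is therefore
$$\tilde\theta=\frac{7w+1}{8}\quad\text{if }\xi=1,\qquad\tilde\theta=\frac{21w-3}{22}\quad\text{if }\xi=-1,$$
and both values lie in $J$. At $w=-1/15$ they equal $1/15$ and $-3/15$. Thus $w\mapsto\mathbb E_\xi\tilde\theta$ is an affine map on $J$ that fixes $-1/15$.

Start at $w^0=-1/15$, and let $T$ be large enough that $21\eta\le1$. The update $w^{t+1}=(1-21\eta)w^t+21\eta\tilde\theta$ keeps every iterate in $J$, and by induction $\mathbb Ew^t=-1/15$ for all $t$. Jensen's inequality gives
$$\mathcal G_T(F^{(c)})\ge\Big(\frac{42}{23}\cdot\frac1{15}\Big)^2=\Big(\frac{14}{115}\Big)^2 .$$
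Since $\nu=0$, the right-hand side of (4) tends to zero as $T\to\infty$, so (4) fails. ∎
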